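# Morphological Wavelets and Dyadic Tree Complexity: A Direct Proof Based on Counting Leaves

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang and Ramadge measure the complexity of a signal by integrating the cost of the dyadic trees of its sublevel sets. Their main theorem identifies this integral with a weighted $l_1$ norm of the max and min morphological Haar wavelet coefficients. The published proof passes through a formula in dynamic ranges, a recursion for those ranges, and two summations by parts. We prove the theorem from the definitions with none of these steps. Of two sibling nodes, one is a leaf inside the sublevel set exactly when the threshold lies between their maxima, and one is a leaf outside it exactly when the threshold lies between their minima. The lengths of these two intervals are the magnitudes of the two wavelet coefficients. The argument applies to arbitrary weights and in every dimension.**

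***Index Terms*—Morphological wavelets, dyadic trees, level sets, coarea formula, image regularization.**

## I. Introduction and Prior Work

Regularized denoising estimates a signal $f$ from an observation $\tilde f$ by solving

$$\text{minimize } \|f-\tilde f\|_2^2+\lambda E(f), \tag{1}$$

where $E$ penalizes complexity. In wavelet shrinkage, $E$ is an $l_1$ norm of wavelet coefficients [1]. In classification and level set estimation, complexity is often measured instead by a weighted count of the leaves of a tree [2]–[4].

Xiang and Ramadge [5] linked these two kinds of penalty. They represent each sublevel set of $f$ by a dyadic tree and integrate the weighted leaf count over the threshold. Their central result [5, Theorem 2] says that this integral equals a weighted $l_1$ norm of the coefficients of the morphological Haar wavelet of Heijmans and Goutsias [6]. Both of their algorithms, the cone program and the search for an optimal dyadic structure, rest on this identity and its multidimensional form [5, Theorem 7].

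The proof in [5] has three stages:

1. The indicator that a node is a leaf is written as a difference of two indicators, with a separate case at the finest scale. Summation by parts and integration then give a formula in the dynamic ranges of $f$ [5, Appendix B].
2. Maxima and minima are expanded in absolute values, which gives a recursion relating three dynamic ranges to two wavelet coefficients [5, eq. (37)].
3. A second summation by parts brings the formula into a shape to which the recursion applies [5, Appendix D].

According to [5], a brief proof appeared earlier in the conference paper [7]. We could not consult that text, so our comparison is with the complete proof in [5]. We know of no other proof.

We avoid all three stages by counting the leaves inside the sublevel set separately from those outside it. Below a given parent each count is 0 or 1, and its integral over the threshold is the magnitude of a single wavelet coefficient.

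Several ingredients are borrowed. The description of a leaf in terms of its parent is also the starting point of [5, Appendix B]. Reading $|a-b|$ as the length of the set of thresholds separating $a$ from $b$ is the standard device behind discrete coarea formulas and Lovász extensions [8], [9]. Following the thresholds at which a fixed dyadic cube is maximal is familiar in harmonic analysis; see, e.g., [10]. Our contribution is the separation of the leaves into two types, which makes these ideas sufficient.

Section II gives the definitions and Section III the complete proof. Section IV, which is independent of that proof, shortens the arguments for two companion results of [5]. Section V treats higher dimensions, and Section VI concludes.

## II. Background

Fix an integer $m\ge1$. The *nodes* are the intervals

$$I_{k,l}=[\,l2^{-k},(l+1)2^{-k}),\qquad 0\le k\le m,\quad 0\le l<2^k .$$

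The node $I_{k,l}$ has depth $k$. For $k<m$ its children are its halves $I_{k+1,2l}$ and $I_{k+1,2l+1}$. We write $\vee$ for maximum and $\wedge$ for minimum.

### A. Dyadic Tree Complexity

Let $f:[0,1)\to\mathbb R$ be bounded, and let $S_\gamma=\{x:f(x)\le\gamma\}$. At threshold $\gamma$, call a node **low** if it is contained in $S_\gamma$, **high** if it is disjoint from $S_\gamma$, and **mixed** otherwise. The tree $T_\gamma^m$ is grown from the root $[0,1)$ by splitting mixed leaves of depth less than $m$ until there are none.

Given real weights $\alpha_k$ with $\alpha_0=0$, the complexities of a tree and of a signal are defined in [5] by

$$\Phi(T)=\sum_{L\text{ leaf of }T}\alpha_{\operatorname{depth}(L)},\qquad E_m(f)=\int_{\mathbb R}\Phi(T_\gamma^m)\,d\gamma. \tag{2}$$

### B. Morphological Haar Wavelet Transforms

Suppose that $f$ has *maximum resolution* $2^m$, meaning that it is constant on each $I_{m,l}$. The max transform takes these constants as $\Psi^\vee_m(l)$ and computes, for $k=m-1,\dots,0$,

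$$\begin{aligned}
\Psi^\vee_k(l)&=\Psi^\vee_{k+1}(2l)\vee\Psi^\vee_{k+1}(2l+1),\\
W^\vee_{k,l}&=\Psi^\vee_{k+1}(2l)-\Psi^\vee_{k+1}(2l+1).
\end{aligned}$$

The min transform has $\wedge$ in place of $\vee$. Thus $\Psi^\vee_k(l)$ and $\Psi^\wedge_k(l)$ are the maximum and minimum of $f$ on $I_{k,l}$. If $A$ and $B$ are the left and right children of $I_{k,l}$, the wavelet coefficients are

$$W^\vee_{k,l}=\max_A f-\max_B f,\qquad W^\wedge_{k,l}=\min_A f-\min_B f. \tag{3}$$

## III. A Direct Proof of the Wavelet Identity

### A. Counting Low and High Leaves

The following is [5, Theorem 2]. No sign or decay condition is placed on $\alpha_1,\dots,\alpha_m$.

**Theorem 1.** *If $f$ has maximum resolution $2^m$, then*

$$E_m(f)=\sum_{k=0}^{m-1}\sum_{l=0}^{2^k-1}\alpha_{k+1}\left(|W^\vee_{k,l}|+|W^\wedge_{k,l}|\right). \tag{4}$$

*Proof:* Every ancestor of a mixed node is mixed, and no node of depth $m$ is mixed. So the nodes that get split are exactly the mixed ones, and a node $A$ with sibling $B$ is a leaf of $T^m_\gamma$ exactly when $A\cup B$ is mixed and $A$ is not. Hence

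$$\begin{aligned}
A\text{ is a low leaf}&\iff A\text{ is low and }B\text{ is not}&&\iff \max_A f\le\gamma<\max_B f,\\
A\text{ is a high leaf}&\iff A\text{ is high and }B\text{ is not}&&\iff \min_B f\le\gamma<\min_A f.
\end{aligned}\tag{5}$$

Apply (5) to both children of $I_{k,l}$. They supply one low leaf when $\gamma$ lies between their maxima, one high leaf when $\gamma$ lies between their minima, and no other leaves. By (3), these two intervals of thresholds have lengths $|W^\vee_{k,l}|$ and $|W^\wedge_{k,l}|$. Each such leaf costs $\alpha_{k+1}$, so the two children contribute $\alpha_{k+1}(|W^\vee_{k,l}|+|W^\wedge_{k,l}|)$ to the integral (2). The root costs nothing, and summing over $k,l$ gives (4). ■

### B. Interpretation

As an illustration, let $m=2$ and let $f$ take the values $(1,4,2,7)$. The two halves of $[0,1)$ have maxima 4 and 7, so the left half is a low leaf for $\gamma\in[4,7)$. They have minima 1 and 2, so the right half is a high leaf for $\gamma\in[1,2)$. The lengths 3 and 1 are $|W^\vee_{0,0}|$ and $|W^\wedge_{0,0}|$. At depth 2, the left pair supplies one leaf of each type for $\gamma\in[1,4)$, and the right pair does so for $\gamma\in[2,7)$. In total, $E_2(f)=4\alpha_1+16\alpha_2$.

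The proof explains why two transforms occur in (4). The max transform pays for the leaves that tile $S_\gamma$, and the min transform pays for those that tile its complement. A dynamic range combines a maximum with a minimum, so a proof through dynamic ranges must separate the two again by algebra.

The proof also gives a meaning to the auxiliary variables of the cone program in [5, Section V]. For an edge $b$ from a parent $P$ to a child $A$, these are $\delta_b^\vee=\max_Pf-\max_Af$ and $\delta_b^\wedge=\min_Af-\min_Pf$. Xiang and Ramadge note that their sums over two siblings are $|W^\vee|$ and $|W^\wedge|$, and then invoke (4) to reach $E_m$. By (5), these variables are the lengths of the threshold intervals on which $A$ is a low leaf and a high leaf.

## IV. Further Connections

Two other results of [5] concern arbitrary bounded signals. Theorem 1 uses neither. Their proofs below are streamlined versions of the original ones.

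### A. Connection to Dynamic Range

Let $d_{k,l}=\sup_{I_{k,l}}f-\inf_{I_{k,l}}f$ and $D_k=\sum_{l=0}^{2^k-1}d_{k,l}$. The next statement is [5, Theorem 1].

**Theorem 2.** *For every bounded $f:[0,1)\to\mathbb R$,*

$$E_m(f)=\sum_{k=0}^{m-1}(2\alpha_{k+1}-\alpha_k)D_k. \tag{6}$$

Appendix A proves this by counting splits in place of leaves.

### B. Connection to Besov Space

Let $0<s<1$, and take $\alpha_k=2^{-(1-s)k}$ for $k\ge1$. An integrable $f$ belongs to $B^s_{1,1}$ when the seminorm

$$|f|_{B^s_{1,1}}=\sum_{j\ge0}2^{sj}w(f,2^{-j}),\qquad w(f,t)=\sup_{0<h\le t}\int_h^1|f(x)-f(x-h)|\,dx,$$

is finite. We use first differences, as does [5, Appendix E]. Negative shifts give the same integrals.

**Theorem 3.** *If $f$ is bounded and $E_m(f)$ converges as $m\to\infty$, then $f\in B^s_{1,1}$ and*

$$\tfrac12(2^s-1)(2-2^s)\,|f|_{B^s_{1,1}}\le\lim_{m\to\infty}E_m(f). \tag{7}$$

This is [5, Theorem 3], with a constant four times as large as the one obtained there. The proof is in Appendix B.

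## V. Extension to Higher Dimensional Spaces

The proof of Theorem 1 never uses that the nodes are intervals, or that low and high leaves have equal cost. Let $\mathfrak T$ be any finite binary tree of nonempty sets in which each non-leaf node is the disjoint union of its two children. Let $f$ be a real function on the root that is constant on each leaf of $\mathfrak T$. Grow $T_\gamma$ from the root by splitting mixed nodes as they are split in $\mathfrak T$. For a non-leaf node $J$ of $\mathfrak T$ with children $A,B$, define $W_J^\vee$ and $W_J^\wedge$ by (3).

**Theorem 4.** *Assign real numbers $a_J,b_J$ to each non-leaf node $J$ of $\mathfrak T$. Let $C(\gamma)$ be the total cost of the leaves of $T_\gamma$, where a low leaf with parent $J$ costs $a_J$, a high leaf with parent $J$ costs $b_J$, and the root costs $0$. Then*

$$\int_{\mathbb R}C(\gamma)\,d\gamma=\sum_J\left(a_J|W^\vee_J|+b_J|W^\wedge_J|\right). \tag{8}$$

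*Proof:* Ancestors of mixed nodes are mixed and no leaf of $\mathfrak T$ is mixed, so (5) holds as before. The children of $J$ therefore supply one low leaf on an interval of length $|W_J^\vee|$, one high leaf on an interval of length $|W_J^\wedge|$, and no other leaves. Multiply by the costs and sum over $J$. ■

Take $\mathfrak T$ to be any tree that divides $[0,1)^d$ into cubes of side $2^{-m}$ by successive coordinate bisections, and put $a_J=b_J=\alpha_{k+1}$ when $J$ has depth $k$. Then (8) is the multidimensional identity [5, Theorem 7]. Taking all $b_J=0$, or all $a_J=0$, gives an identity for each transform on its own.

## VI. Conclusion

The magnitude of a morphological Haar coefficient is the length of the interval of thresholds on which a pair of siblings supplies a leaf of one type. The theorem of Xiang and Ramadge is the weighted sum of these statements. The same count works on every finite binary partition tree, so no separate argument is needed in higher dimensions.

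## Appendix A: Proof of Theorem 2

The root alone costs $0$, and splitting a leaf of depth $k$ adds $2\alpha_{k+1}-\alpha_k$ to the cost. Since ancestors of mixed nodes are mixed, a node $I_{k,l}$ with $k<m$ is split exactly when it is mixed. The thresholds at which this happens form an interval with endpoints $\inf_{I_{k,l}}f$ and $\sup_{I_{k,l}}f$, of length $d_{k,l}$. Integrating over $\gamma$ and summing over the nodes gives (6). □

## Appendix B: Proof of Theorem 3

Put $r=2^{s-1}\in(\frac12,1)$. For all $k\ge0$ we have $2\alpha_{k+1}-\alpha_k\ge(2^s-1)r^k$, so (6) gives

$$(2^s-1)\sum_{k\ge0}r^kD_k\le\lim_{m\to\infty}E_m(f). \tag{9}$$

In particular $2^{-k}D_k\to0$. The function $f$ lies between two step functions whose integrals differ by $2^{-k}D_k$, so it is integrable.

Fix $j\ge0$ and $0<h\le2^{-j}$. Assign each $x\in[h,1)$ to the smallest interval $I_{k,l}$ with $k\le j$ that contains both $x-h$ and $x$. Then $|f(x)-f(x-h)|\le d_{k,l}$.

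The points assigned to a given $I_{k,l}$ have measure at most $2^{-j}$. Indeed, if $k=j$ they lie in $I_{j,l}$. If $k<j$, the midpoint $c$ of $I_{k,l}$ satisfies $x-h<c\le x$, so they lie in $[c,c+h)$. Therefore $w(f,2^{-j})\le2^{-j}\sum_{k\le j}D_k$, and

$$|f|_{B^s_{1,1}}\le\sum_{k\ge0}D_k\sum_{j\ge k}r^j=\frac1{1-r}\sum_{k\ge0}r^kD_k.$$

Since $1-r=\frac12(2-2^s)$, combining this with (9) proves (7). □
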